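# The Price of Bandit Information with a Label Taxonomy

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit multiclass classification, a learner names one of $K$ labels and hears only whether it was right. Large label sets often come with a taxonomy. We ask how much the learner gains if it may also name a coarse label, which receives the same yes/no feedback but earns no reward.

We determine the minimax regret for every taxonomy. Let $b$ be the largest number of children of a node, and let $W$ be the largest total number of children along a root-to-leaf path. For large classes of $N$ hypotheses and long horizons $T$, the regret is
$$\Theta\big(\sqrt{\kappa T\log N}\big),\qquad \kappa=\frac{b}{\log b}+\sqrt{\frac{W}{\log W}},$$
with universal constants, in both stochastic and adversarial environments. The square root in $\kappa$ is specific to single-label data: with two correct labels per example, $\kappa$ becomes $W/\log W$. We also give the rate for any number of correct labels, and show that taxonomies are essentially optimal among all vocabularies of coarse labels of a given size.

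## 1 Introduction

In bandit multiclass classification (Kakade et al., 2008), a learner receives examples one at a time, names one of $K$ labels for each, and is told whether it was right. It competes with the best of $N$ given hypotheses. Erez et al. (2024) showed that when every example has one correct label, the minimax regret over $T$ rounds is
$$\widetilde\Theta\big(\min\{N+\sqrt T,\ \sqrt{KT\log N}\}\big).$$
Thus small classes can be learned at the full-information rate, while large classes pay a factor of about $\sqrt K$. They note that the same holds for any constant number of correct labels.

Their motivating example is ImageNet, with a human rater who confirms or rejects each prediction. ImageNet's labels come from the WordNet hierarchy, and a rater who can judge "Norfolk terrier" can also judge "dog". The learner could therefore give up its chance of being exactly right on an image and submit a coarse label. It would still receive one bit from the same rater.

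The value of this option is not evident. Binary search is unavailable, because each example gets one question and may never recur. Moreover, in an agnostic problem a category may be frequent because it contains one good label, or because it contains many poor ones. This leads to our question: *what is the price of bandit information when the labels have a taxonomy, and which features of the taxonomy determine it?*

Two features suffice: the maximum degree $b$, and the maximum total degree $W$ of a root-to-leaf path. For single-label data we show that the minimax regret is
$$\widetilde\Theta\Big(\min\Big\{T,\ \ N+\sqrt T,\ \ \sqrt{bT}+\min\big\{W^{1/4}\sqrt T,\ T^{2/3}\big\}\Big\}\Big),\tag{1}$$
where the tilde hides powers of $\log(NKT)$. The flat taxonomy has $b=W=K$ and recovers the rate of Erez et al. For large classes we also determine all the logarithmic factors.

### 1.1 Summary of our contributions

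Suppose each example has at most $s$ correct labels. Let $W_s$ be the maximum total degree of a union of $s$ root-to-leaf paths, and define
$$\kappa_1=\frac b{\log b}+\min\Big\{\sqrt{\frac W{\log W}},\ \Big(\frac T{\log N}\Big)^{1/3}\Big\},\qquad \kappa_s=\frac{W_s}{\log(2W_s/s)}\quad(2\le s\le K).$$

- We give an algorithm with regret $O(\min\{T,\sqrt{\kappa_sT\log N}\})$ against adaptive adversaries, for every taxonomy and every finite class (Section 3).

- We prove a lower bound for i.i.d. data that matches it up to a universal constant whenever $N\ge T^5$. A second lower bound holds for all $N$ and yields (1) (Section 4).

- We compare taxonomies with coarse labels that need not be nested. For single-label data and $M\le K/\log K$, no vocabulary of $M$ coarse labels has a smaller asymptotic price than the best taxonomy of that size, up to a constant factor. No taxonomy has a price bounded independently of $K$, but the larger vocabulary of all intervals does.

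The table shows the price, meaning the factor that multiplies $\sqrt{T\log N}$, when $N\ge T^5$ and $T\ge K^2\log N$. The *caterpillar* is the taxonomy of ordered labels, whose coarse labels are $\{1,\dots,j\}$.

| Taxonomy | One correct label | Two correct labels | Unrestricted |
|---|---|---|---|
| Flat | $(K/\log K)^{1/2}$ | $(K/\log K)^{1/2}$ | $K^{1/2}$ |
| Caterpillar | $(K/\log K)^{1/4}$ | $(K/\log K)^{1/2}$ | $K^{1/2}$ |
| Balanced binary | $(\log K/\log\log K)^{1/4}$ | $(\log K/\log\log K)^{1/2}$ | $K^{1/2}$ |

A balanced taxonomy reduces the price exponentially. The distinction between one and two correct labels, which is invisible in the flat problem, decides whether the caterpillar helps at all.

### 1.2 Overview of main ideas and techniques

The hard instance of Erez et al. (2024) has a default label of moderate accuracy, and hides a better label on one of $C$ examples. The learner must either search every example or forgo the improvement.

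To see how a taxonomy changes this, consider the caterpillar with a default of accuracy $\tau$, and ignore logarithms. Each exploratory question costs about $\tau$. Testing the labels one at a time takes $W/\tau$ questions, and so costs $W$.

Alternatively, the learner can cut the labels into $1/\tau$ blocks of probability less than $\tau$. A block is not a node, but its probability is the *difference* of the probabilities of two nodes. Estimating all these differences takes $1/\tau^3$ questions, and so costs $1/\tau^2$.

The two methods cost the same at $\tau=W^{-1/2}$. Searching every example then costs $CW$, and declining to search costs $\tau T/C$. Balancing these gives $W^{1/4}\sqrt T$. Subtraction requires that probabilities add over labels. A second correct label can force both nodes to answer "yes", which conceals everything between them.

For a general tree, we decompose the likely nodes into chains of nearly constant probability. We use subtraction on chains of small probability, where it has little noise. The remaining chains lie on few root-to-leaf paths, so their children can be tested directly. Exploration by optimization turns this testing scheme into an adversarial algorithm.

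### 1.3 Open problems and future work

(i) **Smaller classes.** For $N<T^5$ and constant $s$, our bounds agree only up to logarithmic factors.

(ii) **Efficient algorithms.** Our algorithm keeps a weight for each hypothesis and solves a convex program in each round. We do not know whether an empirical risk minimization oracle suffices for these rates on i.i.d. data.

(iii) **Partial credit.** Our upper bounds remain valid if coarse answers earn nonnegative credit. We have not determined the rate when the hypotheses may also give coarse answers.

### 1.4 Additional related work

**Bandit multiclass classification.** EXP4 (Auer et al., 2002) has regret $O(\sqrt{KT\log N})$, and Daniely and Helbertal (2013) treat Littlestone classes. Chase et al. (2025) prove a tight lower bound for unrestricted rewards without coarse answers. Erez et al. (2026) determine the PAC sample complexity for sparse rewards up to logarithmic factors. Van der Hoeven et al. (2021) study classification with feedback graphs.

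**Subset questions and hierarchies.** Hu et al. (2019) study yes/no questions about a label hierarchy empirically. Cabannes et al. (2022) obtain stochastic gradients from one subset question per example, and Batra and Manwani (2021) study set-valued predictions. The closest feedback model is that of Hutton et al. (2026), who bound the sample complexity of realizable PAC learning from a fixed family of subset questions. Our problem is agnostic, and each question displaces a prediction. In bandits on taxonomies (e.g., Slivkins, 2011), the tree expresses similarity between rewards, which we do not assume.

**Techniques.** Our algorithm is an instance of exploration by optimization (Lattimore and Szepesvári, 2020). Its duality analysis follows Lattimore and György (2021) and Foster et al. (2022). Lemma 2 combines inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) with exploration proportional to mean rewards, as in Erez et al. (2026). The chain decomposition resembles summaries used for hierarchical heavy hitters (Cormode et al., 2003).

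## 2 Problem setup

**Taxonomies.** A taxonomy $\mathcal V$ is a rooted tree whose leaves form the label set $\mathcal Y$, with $|\mathcal Y|=K\ge2$. Every internal node has at least two children. We identify a node with the set of labels below it, and its *degree* is its number of children.

Let $b$ be the maximum degree. Let $W_s$ be the maximum sum of degrees over a union of at most $s$ root-to-leaf paths, and write $W=W_1$. Note that $W_{r+s}\le W_r+W_s$, and that $W_s\ge s$ for $s\le K$. More generally, a *vocabulary* is any family of subsets of $\mathcal Y$ that contains the singletons.

**Classification with coarse answers.** The learner knows $\mathcal V$, $s$, $T$ and a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ of size at most $N$, where $N\ge2$. In round $t$:

1. The environment chooses $x_t\in\mathcal X$ and a set $S_t$ of correct labels with $1\le|S_t|\le s$. It reveals $x_t$.
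2. The learner chooses $v_t\in\mathcal V$ and observes $o_t=o(v_t,S_t)$, where $o(v,S)=\mathbb I[v\cap S\ne\emptyset]$.
3. The learner earns $r_t=o_t$ if $v_t$ is a single label, and $r_t=0$ otherwise.

**Learning objective.** As in Erez et al. (2024), the regret is
$$\max_{h\in\mathcal H}\ \mathbb E\sum_{t=1}^T\big(\mathbb I[h(x_t)\in S_t]-r_t\big).$$
Minimax rates refer to the worst class of size at most $N$.

**Types of environment.** Our upper bounds allow $(x_t,S_t)$ to depend on the entire past. Our lower bounds use i.i.d. pairs.

**Notation.** Logarithms are natural, and all implicit constants are universal. A *law* $\mu$ is a distribution over the allowed sets $S$. We write $\mu(v)=\Pr_{S\sim\mu}[v\cap S\neq\emptyset]$ and $\mu^*=\max_{y\in\mathcal Y}\mu(y)$. The values $\mu(v)$ of disjoint nodes sum to at most $s$. The Bernoulli relative entropy satisfies the standard inequalities
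$$\mathrm{kl}(p,q)\ge\frac{(p-q)^2}{2\max\{p,q\}},\qquad \mathrm{kl}(p,q)\ge p\Big(\log\frac pq-1\Big).\tag{2}$$

## 3 Main algorithm and upper bounds

We first isolate a testing problem that involves neither examples nor hypotheses. We then give an algorithm whose regret is controlled by that problem, and solve the problem on every tree.

### 3.1 Reduction to certificates

Suppose the learner believes that the law is $\mu$. It needs questions that would expose any label that is much better than it believes.

**Definition.** Let $\tau\in[\mu^*,1]$. A *$(\mu,\tau)$-certificate* is a vector $w\in\mathbb R_{\ge0}^{\mathcal V}$ such that, for every label $a$ and every law $\nu$,
$$\nu(a)\ge\max\{\tau,2\mu(a)\}\quad\Longrightarrow\quad\sum_v w_v\,\mathrm{kl}(\nu(v),\mu(v))\ge\nu(a).\tag{3}$$
Its *cost* is $\tau\sum_vw_v$. We use the convention $0\cdot\infty=0$.

The following lemma is the main step of the upper bound.

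**Lemma 1.** *In every taxonomy, for every law $\mu$ and every $\tau\in[\mu^*,1]$, there is a $(\mu,\tau)$-certificate of cost*
$$O\Big(\frac b{\log b}+\min\Big\{\sqrt{\frac W{\log W}},\ \frac1\tau\Big\}\Big)\ \text{ if } s=1,\qquad O(\kappa_s)\ \text{ if } s\ge2.$$

### 3.2 Algorithm for classification with coarse answers

> **Algorithm 1.** Parameters: $\lambda,\theta>0$. Let $p_1$ be uniform on $\mathcal H$. For $t=1,\dots,T$:
>
> 1. Receive $x_t$. Set $q(a)=p_t\{h:h(x_t)=a\}$, and let $A_t$ be the support of $q$.
> 2. Find a fully supported distribution $\pi$ on $\mathcal V$, and fully supported distributions $q_{v,o}$ on $A_t$ for $v\in\mathcal V$ and $o\in\{0,1\}$, such that for all $a\in A_t$ and all allowed $S$,
> $$\mathbb I[a\in S]-\sum_{y\in S}\pi(y)-\lambda\sum_v\pi(v)\log\frac{q_{v,o(v,S)}(a)}{q(a)}\le3\theta.\tag{4}$$
> 3. Answer $v_t\sim\pi$ and observe $o_t$.
> 4. Set $p_{t+1}(h)=p_t(h)\,q_{v_t,o_t}(h(x_t))/q(h(x_t))$.

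After a change of variables, step 2 is a convex program. For a taxonomy with $s=1$, it has $O(K^2)$ variables and constraints. Certificates are used only to prove that it is feasible.

**Theorem 1.** *Let $\mathcal V$ be a vocabulary, $\theta\in(0,1]$ and $k\ge s$. Suppose every law $\mu$ has a $(\mu,\max\{\mu^*,\theta\})$-certificate of cost at most $k$. Then Algorithm 1 with $\lambda=2k/\theta$ is well defined and has regret at most*
$$\frac{2k\log N}{\theta}+3\theta T.$$

**Corollary 1.** *For every taxonomy and every class of size at most $N$, there is an algorithm with regret*
$$O\Big(\min\Big\{T,\ \sqrt{\kappa_sT\log N},\ N\log(NT)+\sqrt{sT\log N}\Big\}\Big).$$
*If $s=1$ and the vocabulary consists of all intervals in an ordering of $\mathcal Y$, there is an algorithm with regret $O(\sqrt{T\log N})$.*

The third term is Theorem 1 of Erez et al. (2024), whose algorithm uses no coarse answers. Theorem 1 and the rest of Corollary 1 are proved in Appendix A.

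### 3.3 Analysis of the certificates

*Proof of Lemma 1.* Say that weights *cover* a label $a$ if (3) holds for that label and all $\nu$. We cover the labels in groups and add the resulting weights. Call a node *heavy* if $\mu(v)\ge\tau/4$, and *light* otherwise. The root is heavy.

**Heavy leaves.** Give each heavy leaf weight 8. By (2), $\mathrm{kl}(p,q)\ge p/8$ when $p\ge2q$, so these leaves are covered. There are at most $4s/\tau$ of them, so the cost is at most $32s$.

**Direct tests.** A *border node* is a light node with a heavy parent. The border nodes partition the light leaves. We claim that, for $d\ge16$,
$$\text{the labels in any collection of at most } sd/\tau \text{ border nodes can be covered at cost } 11sd/\log d.\tag{5}$$

Let $v$ be one of these nodes, and let $a\in v$ have $\nu(a)\ge\tau$. Then $\nu(v)\ge\nu(a)\geq\tau$, and we apply the second inequality in (2).

- If $\mu(v)>\tau/\sqrt d$, give $v$ weight 3. This suffices because $v$ is light, so its divergence is at least $\nu(a)(\log4-1)\ge\nu(a)/3$.
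- Otherwise, give $v$ weight $8/\log d$. Its divergence is at least $\nu(a)(\frac12\log d-1)\ge\frac18\nu(a)\log d$.

At most $s\sqrt d/\tau$ nodes are of the first kind. The cost is therefore at most $3s\sqrt d+8sd/\log d$, which proves (5).

**Several correct labels.** The minimal heavy nodes are disjoint, so there are at most $4s/\tau$ of them. That many root-to-leaf paths cover all heavy nodes. Hence there are at most $\lceil4/\tau\rceil W_s\le5W_s/\tau$ border nodes. Apply (5) with $d=16W_s/s$. Since $\kappa_s\ge s$, the total cost is $O(\kappa_s)$.

**One correct label: chains.** Now let $s=1$. Define the *level* of $v$ as $\lfloor4\mu(v)/\tau\rfloor$. The levels of a node's children sum to at most its own level. A heavy node therefore has at most one child of the same level. This partitions the heavy nodes into *chains*, the maximal downward paths of constant level.

The subtree of a heavy node of level $\ell$ meets at most $2\ell-1$ chains. Indeed, suppose the bottom of its chain has heavy children of levels $\ell_1,\dots,\ell_j$. Then each $\ell_i<\ell$ and $\sum_i\ell_i\le\ell$. By induction the count is at most $1+\sum_i(2\ell_i-1)$. This is at most $2\ell-1$ in each of the cases $j=0$, $j=1$ and $j\ge2$. In particular, there are at most $8/\tau$ chains.

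**Tests by subtraction.** Fix $L\ge1$. For each chain of level at most $L$, with top $u$ and bottom $z$, add weight $13L$ to both $u$ and $z$. This costs at most $208L$ in total.

These weights cover every $a\in u\setminus z$. Suppose $\nu(a)\ge\tau$. Because there is only one correct label, $\nu(u)-\nu(z)\ge\nu(a)$. Because $u$ and $z$ have the same level, $\mu(u)-\mu(z)<\tau/4$. Hence some $v\in\{u,z\}$ has
$$\delta:=|\nu(v)-\mu(v)|\ge\tfrac38\nu(a).$$
Also $\mu(v)\le(L+1)\tau/4\le L\nu(a)/2$. By (2),
$$\mathrm{kl}(\nu(v),\mu(v))\ge\frac{\delta^2}{2(\mu(v)+\delta)}\ge\frac{(9/64)\,\nu(a)}{L+3/4}\ge\frac{\nu(a)}{13L}.$$

**The remaining labels.** Each uncovered label lies in a border node whose parent either is the bottom of a chain or has level greater than $L$. There are at most $8b/\tau$ border nodes of the first kind.

The minimal nodes of level greater than $L$ are disjoint, so there are at most $4/(L\tau)$ of them. Covering their ancestors by paths shows that there are at most $4W/(L\tau)$ border nodes of the second kind. There are none if $L=4/\tau$.

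We apply (5) with either of two choices.

- Take $L=\sqrt{W/\log W}$ and $d=8b+4\sqrt{W\log W}$. Then $d/\log d\le8b/\log b+8L$.
- Take $L=4/\tau$ and $d=8b$.

In both cases the total cost is at most $32+208L+11d/\log d=O(b/\log b+L)$. ∎

## 4 Lower bound

The next theorem shows that the upper bound is tight for each taxonomy.

**Theorem 2.** *Fix a taxonomy, $1\le s\le K$, $N\ge2$ and $T\ge1$. For each bound below, there is a class of size at most $N$ on which every learner suffers the stated regret in some i.i.d. environment.*

*(a) If $N\ge T^5$, the regret is $\Omega\big(\min\{T,\sqrt{\kappa_sT\log N}\}\big)$.*

*(b) For every $N$, the regret is $\Omega\big(\sqrt T+\min\{T,N,\sqrt{\kappa_sT}\}/\log N\big)$.*

Part (b) and Corollary 1 give (1). The same method applies to coarse labels that are not nested.

**Theorem 3.** *Let $s=1$, and let the vocabulary consist of the singletons and $M$ other sets, where $1\le M\le K/2$. Put $d=K/M$. For $N=T^5$ and all sufficiently large $T$, the i.i.d. minimax regret is $\Omega\big(\sqrt{(d/\log d)\,T\log N}\big)$.*

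A taxonomy attains this bound when $d\ge\log K$. Split the labels evenly into $\lceil M/2\rceil$ groups, and place a balanced binary tree above the groups. This uses at most $M$ internal nodes and has $b\le W=O(d)$.

No taxonomy removes the price entirely. Descending repeatedly into the largest child gives a path whose degrees have product at least $K$, so $W\ge\log K$. The balanced binary tree, with price $(\log K/\log\log K)^{1/4}$, is therefore optimal up to a constant.

*Proof of Theorem 2 (sketch; the full proof is in Appendix B).* We construct a law with a best default label, together with many alternatives that each promote one other label. Every question has small divergence on average over the alternatives.

For $s=1$, an alternative moves probability within one block of labels, so a coarse question detects it only by splitting that block. For $s\ge2$, additional correct labels conceal the change from all large nodes.

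For part (b), we hide an alternative on one example, as Erez et al. (2024) do. For part (a), every hypothesis proposes a fresh random alternative on a small fraction of the examples. The learner cannot direct its questions at the true hypothesis until that hypothesis's likelihood ratio is polynomial in $N$. This requires $\Omega(\log N)$ nats of information.

## A Proofs of Section 3

We first turn a certificate into a distribution over answers. The resulting inequality is a bound on a decision-estimation coefficient.

**Lemma 2.** *Under the assumptions of Theorem 1, for every law $\mu$ there is a distribution $\pi$ on $\mathcal V$ such that, for all labels $a$ and laws $\nu$,*
$$\nu(a)-\sum_{y\in\mathcal Y}\pi(y)\mu(y)\le2\theta+\lambda\sum_v\pi(v)\,\mathrm{kl}(\nu(v),\mu(v)).$$

*Proof.* Let $\tau=\max\{\mu^*,\theta\}$, let $w$ be the certificate, and put $g(y)=\mu^*-\mu(y)$. Give each $v$ mass $w_v/\lambda$, and give each label $y$ the additional mass
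$$\frac{\mu(y)}{\lambda(g(y)+\theta)}.$$
The total is at most $(k+s)/(\lambda\theta)\le1$. Put the remaining mass on a label with $g(y)=0$. Then
$$\mu^*-\sum_y\pi(y)\mu(y)\le\frac{\mu^*\sum_vw_v+\sum_y\mu(y)}\lambda\le\frac{k+s}\lambda\le\theta.$$

Write $D=\lambda\sum_v\pi(v)\mathrm{kl}(\nu(v),\mu(v))$. It remains to show that $\nu(a)-\mu^*\le\theta+D$. This is immediate if $\nu(a)\le\tau$, and it follows from (3) if $\nu(a)\ge\max\{\tau,2\mu(a)\}$.

Otherwise, $\delta=\nu(a)-\mu(a)$ lies in $(0,\mu(a))$. By (2), $\mathrm{kl}(\nu(a),\mu(a))\ge\delta^2/(4\mu(a))$, so
$$D\ge\frac{\delta^2}{4(g(a)+\theta)}\ge\delta-g(a)-\theta=\nu(a)-\mu^*-\theta.\qquad∎$$

*Proof of Theorem 1.* We first show that (4) is feasible. In the variables $\pi(v)$ and $\rho_{v,o}(a)=\pi(v)q_{v,o}(a)$, the domain is convex. The left side of (4) is also convex, by joint convexity of $\pi\log(\pi/\rho)$.

We use the minimax theorem for finitely many convex functions on a convex set. It suffices to show that, for every distribution $\xi$ on pairs $(a,S)$, the infimum of the $\xi$-average of the left side is at most $2\theta$.

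Under $\xi$, let $\mu$ be the law of $S$, let $\nu_a$ be its law given $a$, and let $\xi_1$ be the distribution of $a$. Take $\pi$ from Lemma 2. Let $q_{v,o}$ be the distribution of $a$ given $o(v,S)=o$, chosen arbitrarily if this event is null. Bayes' rule gives
$$\mathbb E_\xi\log\frac{q_{v,o(v,S)}(a)}{q(a)}=\mathrm{KL}(\xi_1\|q)+\mathbb E_{a\sim\xi_1}\mathrm{kl}(\nu_a(v),\mu(v)).$$
The first term is nonnegative, so Lemma 2 bounds the average by $2\theta$. Mixing $\pi$ and the $q_{v,o}$ with a vanishing amount of the uniform distribution gives full support and changes the average by $o(1)$. Hence (4) is feasible.

Each $p_t$ is a fully supported probability vector. Fix $h$, and apply (4) with $a=h(x_t)$ and $S=S_t$. Conditionally on the past and on $(x_t,S_t)$,
$$\mathbb E\big[\mathbb I[h(x_t)\in S_t]-r_t\big]\le3\theta+\lambda\,\mathbb E\log\frac{p_{t+1}(h)}{p_t(h)}.$$
Summing over $t$, the logarithms telescope to at most $\log N$. ∎

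*Proof of Corollary 1.* If $\kappa_s\log N\ge T$, the trivial bound $T$ suffices. Otherwise set $\theta=\sqrt{\kappa_s\log N/T}$. Lemma 1 gives certificates of cost $O(\kappa_s)$ whenever $\tau\ge\theta$. The only case to check is that $s=1$ and the minimum in $\kappa_1$ is $(T/\log N)^{1/3}$. In that case $1/\tau\le1/\theta\le(T/\log N)^{1/3}$. Now apply Theorem 1.

For intervals, cover the heavy labels as before, at cost 32. Group the labels by the value of $\lfloor4F(y)/\tau\rfloor$, where $F(y)=\sum_{y'<y}\mu(y')$. There are at most $5/\tau$ groups, and a heavy label must be last in its group. The light labels of a group therefore form an interval of probability at most $\tau/2$. By (2), weight 8 on this interval covers them. The total cost is at most 72, and Theorem 1 applies with $\theta=\min\{1,\sqrt{\log N/T}\}$ if $\log N\le T$. If $\log N>T$, the trivial bound suffices. ∎

## B Proofs of Section 4

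### B.1 Construction of the hard instances

Write
$$J(p,q)=\mathrm{kl}(p,q)+\mathrm{kl}(q,p)=(p-q)\log\frac{p(1-q)}{q(1-p)}.$$
By the mean value theorem, $J(p,q)\le(p-q)^2/\min_x x(1-x)$, where $x$ ranges between $p$ and $q$.

**Definition.** An *$(n,\tau,k)$-gadget* consists of a default label $y_0$, a set $A$ of $n\ge3$ other labels, and laws $\nu_a$ for $a\in A\cup\{y_0\}$. Writing $\mu=\nu_{y_0}$, we require:

- **(G1)** Every $\nu_a$ has $\nu_a(y_0)=\tau$ and $\nu_a(y)\le\tau/2$ for $y\notin\{y_0,a\}$. For $a\in A$, also $\nu_a(a)\ge2\tau$.
- **(G2)** For every $v\in\mathcal V$, we have $\frac1n\sum_{a\in A}J(\nu_a(v),\mu(v))\le\tau^2/k$.

Under $\nu_a$, the best answer is $a$. Any other answer loses at least $\tau/2$ in expectation, and at least $\tau$ if $a\in A$. The answer $y_0$ has the same feedback distribution under all these laws.

**Lemma 3.** *There is a universal $c>0$ such that, for real $k\ge2$, a taxonomy has an $(n,\tau,k)$-gadget with $n\tau=O(k\log k)$ in each of the following cases:*

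1. *$s=1$ and $k\le c\,b/\log b$, with $\tau=\Theta(1)$.*
2. *$s=1$ and $k\le c\sqrt{W/\log W}$, with $\tau=\Theta(1/k)$.*
3. *$s\ge2$ and $k\le c\,\kappa_s$, with $\tau=\Theta(1)$.*

*Proof.* Let $B$ be a sufficiently large constant, and then take $c$ sufficiently small.

**Cases 1 and 2.** Let $d=\lceil Bk\log k\rceil$. Put $m=1$ in case 1 and $m=\lceil Bk\rceil$ in case 2. We select labels $y_0,\dots,y_{3md}$.

In case 1 we have $3d+1\le b$. Select the labels below distinct children of a node of degree $b$. Every node contains either at most one selected label or all of them.

In case 2 we have $3md\le W/2$. Take a path of total degree $W$, and let $y_0$ be its leaf. At least $W/2$ subtrees hang off this path. Select one label from each of $3md$ such subtrees, ordered from the deepest attachment point upward. Every node contains either at most one selected label or exactly an initial segment of them.

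Divide $y_1,\dots,y_{3md}$ into $3m$ consecutive blocks of size $d$, and let $A$ be the union of the middle $m$ blocks. Set
$$\tau=\frac1{12m+1},\qquad\mu(y_0)=\tau,\qquad\mu(y_i)=\frac{4\tau}d\quad(i\ge1).$$
To obtain $\nu_a$, halve all probabilities in the block of $a$, and add the freed mass $2\tau$ to $a$. Since $d\ge8$, (G1) holds. Also $n=md$, so $n\tau\le d$.

For (G2), nodes containing none or all of the selected labels contribute zero. So do nodes whose only selected label is outside $A$. Two kinds of nodes remain.

- *The only selected label in $v$ is $y\in A$.* The alternative $a=y$ contributes at most $2\tau\log d$. Each other alternative in its block contributes at most $2\tau/d$, and the rest contribute zero. Since $1/m\le13\tau$, the average is at most
$$\frac{4\tau\log d}{md}\le\frac{52\tau^2\log d}{d}\le\frac{\tau^2}k.$$

- *In case 2, $v$ contains an initial segment.* Only alternatives in a middle block split by this segment contribute. Such a segment contains $m$ whole blocks and misses $m$ whole blocks. Thus $\mu(v)$ and $\nu_a(v)$ lie in $[4/13,9/13]$, and they differ by at most $2\tau$. Each contribution is at most $19\tau^2$, so the average is at most $19\tau^2/m\le\tau^2/k$.

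**Case 3.** Let $\tau=1/4$ and $n=\lceil Bk\log(2+k/s)\rceil$. The bound on $k$ gives $2n+2\le W_s/4$.

Take $s-1$ paths of total degree $W_{s-1}\ge W_s/2$, and let $\mathcal P$ be the set of internal nodes on them. Consider the children of nodes in $\mathcal P$ that are not themselves in $\mathcal P$. They partition $\mathcal Y$, and their number is $W_{s-1}-|\mathcal P|+1\ge W_s/4$. Select a set $F$ of $2n+2$ labels below distinct such children.

Call a node *big* if it contains at least eight labels of $F$. Big nodes lie in $\mathcal P$. The minimal big nodes are disjoint, so their number is between 1 and $s-1$. In each one, choose four labels of $F$, number them from 1 to 4, and call them a *mask*. The masks use at most half of $F$. Choose $y_0$ and $A$ from the rest.

Let $s'=\min\{s,\lfloor n/14\rfloor\}$. Under $\mu$, the set $S$ is drawn as follows.

- With probability $1/4$, it is $\{y_0\}$.
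- With probability $1/4$, it is a uniform $s'$-subset of $A$.
- With probability $1/2$, it consists of the $i$th label of every mask, for a uniform $i\in\{1,2,3,4\}$.

The law $\nu_a$ is the same, except that $a$ is added in the third branch. All these sets have size between 1 and $s$, and (G1) holds.

A big node contains a whole mask, so it always answers "yes" in the third branch. Hence $\nu_a(v)=\mu(v)$ for big $v$. For any other node, only the at most seven alternatives $a\in v$ contribute. For these, both probabilities are at least $s'/(4n)$. They are also at most $7/8$, because the second branch misses $v$ with conditional probability at least $1-7s'/n\ge1/2$. The average in (G2) is therefore at most
$$\frac{7\log(32n/s')}n=O\Big(\frac{\log(2+n/s)}n\Big)=O\Big(\frac{\log B}{Bk}\Big).$$
This is at most $\tau^2/k$ for large $B$. ∎

### B.2 Proof of Theorem 2

The next lemma, proved in Section B.3, converts gadgets into regret bounds.

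**Lemma 4.** *Suppose a vocabulary has an $(n,\tau,k)$-gadget. Then the i.i.d. minimax regret is at least*

*(i) $\frac1{16}\min\{\tau T/C,\ Ck/\tau\}$, for every integer $C\ge1$ with $Cn+1\le N$;*

*(ii) $\frac1{60}\sqrt{kT\log N}$, provided that $\varepsilon:=\sqrt{k\log N/(\tau^2T)}\le1$ and $N\ge(10n/\varepsilon)^4$.*

We also use a classical bound. For the class of all binary labelings of $D$ points, every learner given $T$ labeled samples has expected excess risk $\Omega(\min\{1,\sqrt{D/T}\})$ on some distribution (Devroye et al., 1996, Chapter 14). Take $D=\lfloor\log_2N\rfloor$. Online-to-batch conversion shows that, even with full information, the i.i.d. minimax regret is
$$\Omega\big(\min\{T,\sqrt{T\log N}\}\big).\tag{6}$$

When $s=1$, we use case 1 or case 2 of Lemma 3, according to which summand of $\kappa_1$ is larger. When $s\geq2$, we use case 3. Let $U=T/\log N$, and let $c'>0$ be a sufficiently small constant.

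**Part (a).** The desired bound is $\Omega(\sqrt{\min\{\kappa_s,U\}\,T\log N})$. By (6), we may assume that $\min\{\kappa_s,U\}$ exceeds a large constant. In particular, $T$ is large.

Set $k=c'\min\{\kappa_s,U\}\ge2$, so that Lemma 3 applies. The condition $\varepsilon\le1$ reads $k\le\tau^2U$. It holds in cases 1 and 3 because $\tau=\Theta(1)$. It holds in case 2 because $\tau=\Theta(1/k)$ and $k\le2c'U^{1/3}$. Finally,
$$n/\varepsilon=n\tau\sqrt{U/k}=O(\sqrt{kU}\log k)=O(T\log T),$$
so $(10n/\varepsilon)^4\le T^5\le N$. Lemma 4(ii) gives the claim.

**Part (b).** The term $\sqrt T$ follows from (6). Let
$$R=\frac{c'\min\{T,N,\sqrt{\kappa_sT}\}}{\log N},\qquad k=\frac{R^2}T.$$
If $k<2$, then (6) already gives $\Omega(R)$. Otherwise Lemma 3 applies, since $k=O(c'^2\kappa_s)$.

We have $\tau T\ge R$. In cases 1 and 3 this follows from $\tau=\Theta(1)$. In case 2 it follows from $\tau T/R=\Theta(\sqrt{T/k^3})$ and $k=O(c'^2T^{1/3})$.

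Set $C=\lceil\tau T/R\rceil\le2\tau T/R$. Since $k\le R\le N$, we get $Cn=O(R\log k)=O(c'N)$, so $Cn+1\le N$. Lemma 4(i) gives regret at least $R/32$. ∎

### B.3 Proof of Lemma 4

In both parts, $\mathbb P_h$ is the distribution of the observed interaction when $S_t\sim\nu_{h(x_t)}$. By (G1), $h$ gives the best answer on every example. Each round therefore contributes nonnegative conditional expected regret.

**Part (i).** We use the class of Erez et al. (2024). Examples are uniform on $\{1,\dots,C\}$. The hypothesis $h_0$ always predicts $y_0$. For $a\in A$, the hypothesis $h_{x,a}$ predicts $a$ on $x$ and $y_0$ elsewhere.

Let $G$ be the expected number of rounds with $v_t\ne y_0$ under $\mathbb P_{h_0}$. The regret in that environment is at least $\tau G/2$, so we may assume $G\le Ck/(8\tau^2)$. The chain rule and (G2) give
$$\frac1{Cn}\sum_{x,a}\mathrm{KL}(\mathbb P_{h_0}\|\mathbb P_{h_{x,a}})\le\frac{G\tau^2}{Ck}\le\frac18.$$
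By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Let $\pi_t(a\mid x)$ be the probability, given the past, that the learner would answer $a$ on example $x$. The regret under $h_{x,a}$ is at least
$$\frac\tau C\sum_t\mathbb E_{h_{x,a}}[1-\pi_t(a\mid x)].$$
The average of $\mathbb E_{h_0}\pi_t(a\mid x)$ over $(x,a)$ is at most $1/n\le1/3$. The average regret is therefore at least $(1-\frac13-\frac14)\tau T/C$.

**Part (ii).** Let $\mathcal X=(A\cup\{y_0\})^N$, and let the hypotheses be the $N$ coordinate maps. The coordinates of an example are independent. Each equals $y_0$ with probability $1-\varepsilon$, and is otherwise uniform on $A$. Let $\bar R$ be the regret under $\mathbb P_h$, averaged over $h$.

*Change of measure.* Let $\mathbb P_0$ be the reference environment in which $S_t\sim\mu$ independently of $x_t$. Let $\Lambda_t(h)$ be the likelihood ratio of $\mathbb P_h$ to $\mathbb P_0$ after $t$ rounds. It exists because the divergences in (G2) are finite. Call $h$ *active* in round $t$ if $\Lambda_j(h)\le\sqrt N$ for all $j<t$. Define
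$$z_t(h)=\frac{\Lambda_{t-1}(h)}N\,\mathbb I[h\text{ active in round }t],\qquad Z_t=\sum_hz_t(h),\qquad Q_t(a)=\sum_{h:\,h(x_t)=a}z_t(h).$$
The distribution of $(x_t,v_t)$ given the past is the same in all these environments. Hence, for every nonnegative $f$,
$$\frac1N\sum_h\mathbb E_h\big[\mathbb I[h\text{ active in round }t]\,f(h(x_t),v_t)\big]=\mathbb E_0\sum_{a\in A\cup\{y_0\}}Q_t(a)f(a,v_t).\tag{7}$$

*The active weight is spread evenly.* We have $z_t(h)\le N^{-1/2}$. Given the past, $Q_t(a)$ for $a\in A$ thus has mean $\bar Q_t=\varepsilon Z_t/n$ and variance at most $\bar Q_t/\sqrt N$. Put
$$e_t(a)=\frac{(Q_t(a)-\bar Q_t)^2}{2\bar Q_t},\qquad e_t=\sum_{a\in A}e_t(a),$$
with $e_t(a)=0$ if $Z_t=0$. The arithmetic–geometric mean inequality and the assumption on $N$ give
$$|Q_t(a)-\bar Q_t|\le\frac{\bar Q_t}2+e_t(a),\qquad \eta:=\sum_t\mathbb E_0e_t\le\frac{nT}{2\sqrt N}\le\frac{\varepsilon^2T}{200n}.\tag{8}$$

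*Regret.* Apply (7) with $f(a,v)$ equal to the expected loss of answering $v$ instead of $a$ under $\nu_a$. By (8), the sum on the right side of (7) is at least

- $\tau(\varepsilon Z_t/2-e_t)$ if $v_t=y_0$;
- $\frac\tau2(Z_t-\frac32\bar Q_t-e_t)\ge\tau(Z_t/4-e_t)$ if $v_t\ne y_0$, using $n\ge3$.

Let $G=\sum_t\mathbb E_0Z_t$ and $G'=\sum_t\mathbb E_0\big[Z_t\,\mathbb I[v_t\ne y_0]\big]$. Discarding the inactive rounds, we obtain
$$\bar R\ge\tau\Big(\tfrac14\max\{\varepsilon G,G'\}-\eta\Big).\tag{9}$$

*Information.* Let $\tilde\Lambda(h)$ be $\Lambda_t(h)$ stopped when it first exceeds $\sqrt N$, or at time $T$. Put $\beta=\frac1N\sum_h\mathbb P_h[\tilde\Lambda(h)>\sqrt N]$. Then (7) gives $G\ge(1-\beta)T$. Since $x\log x\ge-1/e$,
$$\frac1N\sum_h\mathbb E_h\log\tilde\Lambda(h)=\frac1N\sum_h\mathbb E_0\big[\tilde\Lambda(h)\log\tilde\Lambda(h)\big]\ge\frac\beta2\log N-\frac1e.$$
By the chain rule and (7), the left side equals
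$$\sum_t\mathbb E_0\sum_{a\in A}Q_t(a)\,\mathrm{kl}(\nu_a(v_t),\mu(v_t))\le\frac{\tau^2}k\Big(\frac32\varepsilon G'+n\eta\Big).$$
The inequality uses (8), (G2), and the fact that the divergences vanish when $v_t=y_0$.

*Conclusion.* If $\beta\le1/2$, then $\varepsilon G\ge\varepsilon T/2$. If $\beta>1/2$, the last two displays and $\log N\ge3$ give
$$\frac32\varepsilon G'\ge\frac{k\log N}{8\tau^2}-n\eta\ge\Big(\frac18-\frac1{200}\Big)\varepsilon^2T,$$
so $G'\ge2\varepsilon T/25$. In both cases, (9) and $\eta\le\varepsilon T/600$ yield
$$\bar R\ge\frac{\tau\varepsilon T}{60}=\frac1{60}\sqrt{kT\log N}.\qquad∎$$

### B.4 Proof of Theorem 3

We use the reweighting lemma of Cohen et al. (2015). For finitely many vectors $\phi_y\in\mathbb R^D$ and any $\alpha>0$, there are weights $\omega_y\in[0,1]$, at most $D/\alpha$ of which differ from 1, such that
$$\omega_y\phi_y^\top\Sigma^+\phi_y\le\alpha\quad\text{for all }y,\qquad\text{where }\Sigma=\sum_y\omega_y\phi_y\phi_y^\top.$$

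Fix a label $y_0$. For $y\ne y_0$, let $\phi_y\in\mathbb R^{M+1}$ consist of a 1 followed by the indicators of membership in the $M$ coarse labels. Put $\alpha=2(M+1)/(K-1)=\Theta(1/d)$. If $\alpha>1/12$, the theorem follows from (6), so assume $\alpha\le1/12$.

Let $A=\{a:\omega_a=1\}$, which has size $n\ge(K-1)/2$. For $a\in A$, put $c_{ay}=\omega_y\phi_y^\top\Sigma^+\phi_a$. Then
$$\sum_yc_{ay}\phi_y=\phi_a,\qquad|c_{ay}|\le\alpha,\qquad\sum_{a\in A}c_{ay}^2\le\omega_y^2\phi_y^\top\Sigma^+\phi_y\le\alpha.$$
The identity holds because $\phi_a$ lies in the range of $\Sigma$. The two bounds follow from Cauchy–Schwarz and from $\sum_{a\in A}\phi_a\phi_a^\top\preceq\Sigma$.

Set $\tau=1/(8M+9)$, and give $y_0$ probability $\tau$ under every law. For $y\ne y_0$, define
$$\mu(y)=4\tau\alpha,\qquad\nu_a(y)=\mu(y)+2\tau\big(\mathbb I[y=a]-c_{ay}\big).$$
The identity above shows that $\nu_a$ has total mass one and agrees with $\mu$ on every coarse label. Also $\nu_a(a)\in[2\tau,3\tau]$, and $\nu_a(y)\in[2\tau\alpha,6\tau\alpha]$ for $y\notin\{y_0,a\}$. Hence (G1) holds.

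Only singletons $y\ne y_0$ contribute to (G2). The alternative $a=y$ contributes $O(\tau\log(1/\alpha))$. The others contribute at most $\sum_a4\tau c_{ay}^2/\alpha\le4\tau$ in total. Since $1/n=O(\tau\alpha)$, the average is $O(\tau^2\alpha\log(1/\alpha))$.

We therefore have a gadget with $k=\Omega(d/\log d)$. Its parameters do not depend on $T$, so the conditions of Lemma 4(ii) hold for $N=T^5$ and all sufficiently large $T$. ∎
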